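# The Limits of Linear Pricing in Assortment Procurement with Elastic Affine Demand

Claude

*Autonomous unpublished manuscript*

When consumers order from a catalog, one set of unit prices must both steer their demand and pay the suppliers. Saban and Weintraub (2021) showed that, under mild conditions, this restriction is free if demand is affine and its total is fixed. They left elastic demand open. We study elastic affine demand for substitutes, with independent regular costs, and ask what share of the centralized gain over a fixed-price catalog linear pricing can retain. As cost uncertainty becomes small, the best share converges to a weighted average of the *return probabilities* of the random walk defined by the diversion ratios. Consequently, for any positive diversion to the outside option, the share can be arbitrarily close to zero. For large symmetric markets with two equally likely costs and moderate uncertainty, we compute the best share exactly. It is zero up to a sharp threshold, at which uncertainty is of the order of the square root of the outside diversion. Finally, when uncertainty is below an absolute constant, first-price auctions retain nothing in pure-strategy equilibrium, whatever the admission rule.

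## 1 Introduction

In a framework agreement, an agency selects products and prices, and its constituents then order what they like. The agency would like to shift demand toward efficient suppliers, which calls for low prices on their products. It must also pay them information rents, which calls for high prices. Under linear pricing it has no up-front fees with which to separate these tasks.

Saban and Weintraub (2021), henceforth SW, discovered that the conflict can disappear. If total demand is fixed, moving all prices together changes payments but not quantities. For affine demand and under mild conditions on costs, they prove that this freedom is enough to match the optimal centralized mechanism. For elastic demand they report numerical gaps averaging below 4.5%, and they leave the theory open. One might therefore expect their theorem to be nearly true when demand is nearly inelastic. We show that, in large markets, it need not be.

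Our yardstick is the *flat catalog*, which lists every supplier at his highest possible cost and requires no auction. Let $R$ be the largest improvement over this catalog under linear pricing, as a share of the centralized improvement. Two parameters matter. The *outside diversion* $\varepsilon$ is the smallest fraction of a product's lost sales that leaves the market when its price rises. The *uncertainty* $\gamma$ bounds the relative change in a supplier's demand when his price moves as much as a virtual cost does. We assume throughout that demand is affine, products are substitutes, costs are independent and regular, and $\gamma\le 1/2$.

Our first result is a formula for $R$. Start a walk at product $i$, and move it between products according to the diversion ratios until it exits to the outside option. Let $\rho_i$ be the probability that it returns to $i$. For a suitable average $\bar\rho$ of these probabilities, Theorem 4.1 gives

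$$\bar\rho-200\gamma^2\;\le\; R\;\le\;\bigl(1+27\gamma/\sqrt\varepsilon\bigr)\,\bar\rho\qquad\text{whenever }\gamma\le\sqrt\varepsilon/8 .$$

The constants do not depend on the number of suppliers, the substitution pattern or the cost distributions. Without an exit the walk always returns, in agreement with SW. With an exit, a walk among many products may almost never return. In a symmetric market with $\varepsilon=5\%$ and vanishing uncertainty, linear pricing retains 90% of the gain with two suppliers. It retains 13% with 116, the number of suppliers in the Chilean food agreement that SW describe.

Second, the scale $\sqrt\varepsilon$ is the right one. Theorem 4.2 solves the large symmetric market with two equally likely costs and $\gamma\le1/3$. The limiting share is zero exactly when $\gamma/(1-\gamma)\le\sqrt\varepsilon/(1+\varepsilon)$. Above this threshold, the agency profits from making the overall price level fluctuate.

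Third, Theorem 4.3 shows that these are the only two routes to a small loss. It concerns markets whose suppliers differ only in their position in the substitution network, with small uncertainty and with lotteries allowed. There, either the walk must almost always return, or uncertainty must be large relative to $\sqrt\varepsilon$.

Finally, Theorem 5.1 shows that for $\gamma\le1/24$, no pure-strategy equilibrium of a first-price auction beats the flat catalog, even if $\bar\rho$ is close to one.

These results concern the gain from running an auction, not total consumer surplus. They therefore do not contradict the numerical gaps reported by SW.

**Related literature.** The closest work is SW, whose model and centralized solution we use. Choi, Saban and Weintraub (2023) find optimal pay-as-bid assortment rules in a class of symmetric models. Theorem 5.1 complements their result by covering arbitrary affine substitution patterns under small uncertainty. We know of no earlier characterization of the loss from linear pricing with elastic demand and competing differentiated suppliers.

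With one supplier, the centralized problem is that of Baron and Myerson (1982). Linear pricing then becomes regulation without transfers, studied by Alonso and Matouschek (2008) and Amador and Bagwell (2022); see Zou (2026) for a recent variant. Our upper bounds follow the Lagrangian method of that literature. Measuring a mechanism by its share of the gain over a contract that does not screen follows Rogerson (2003).

Markov chains were used to describe substitution by Blanchet, Gallego and Goyal (2016). Chen, Jiang and Jasin (2026) use diagonal dominance to bound the revenue lost by decentralized pricing under linear demand, a problem without screening. The facts about random walks that we use are classical (Lyons and Peres 2016).

## 2 Model

**Suppliers.** Supplier $i\in\{1,\dots,n\}$ privately knows his unit cost $\theta_i$. It takes finitely many values $\theta_i^1<\theta_i^2<\cdots$, the largest being $\bar\theta_i$. Costs are independent, with positive mass functions $f_i$ and distribution functions $F_i$. The virtual cost is $v_i(\theta_i^1)=\theta_i^1$ and, for $k>1$,

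$$v_i(\theta_i^k)=\theta_i^k+\frac{F_i(\theta_i^{k-1})}{f_i(\theta_i^k)}\,(\theta_i^k-\theta_i^{k-1}).$$

As in SW, costs are *regular*: $v_i$ is increasing. The variable $z_i=v_i(\theta_i)-\bar\theta_i$ has mean zero. Let $s_i$ be its standard deviation, and let $\Delta=\max_i\max_{\theta_i}|z_i|$.

**Consumers.** The matrix $\Gamma$ is symmetric, with nonpositive off-diagonal entries and positive row sums. Put $D=\Gamma^{-1}$. Facing an assortment $Q$ and prices $p$, consumers choose quantities $x\ge0$, with $x_i=0$ for $i\notin Q$, to maximize

$$CS(x,p)=c'x-\tfrac12x'Dx-p'x .$$

This is the affine model of SW without the constraint on total demand. We assume that demand under the flat catalog, $a=\Gamma(c-\bar\theta)$, is positive. We also assume that

$$\gamma:=\Delta\,\max_i\Gamma_{ii}/a_i\;\in\;(0,\tfrac12].$$

The *diversion ratios* are $P_{ij}=-\Gamma_{ij}/\Gamma_{ii}$ for $j\ne i$, with $P_{ii}=0$. The outside diversion is $\varepsilon=\min_i(1-\sum_jP_{ij})\in(0,1]$.

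The *diversion walk* moves from $i$ to $j$ with probability $P_{ij}$ and exits with the remaining probability. Its expected number of visits to $j$, starting from $i$, is $[(I-P)^{-1}]_{ij}=D_{ij}\Gamma_{jj}$. Hence the probability of returning to $i$, and the probability of reaching $j$ from $i$, are

$$\rho_i=1-\frac1{\Gamma_{ii}D_{ii}},\qquad h_{ij}=\frac{D_{ij}}{D_{jj}}.$$

**Example 2.1 (Symmetric market).** Let $\Gamma_{ii}=a_i=1$ and $P_{ij}=(1-\varepsilon)/(n-1)$ for $j\neq i$. Conditioning on the first step gives
$$\rho_i=\frac{(1-\varepsilon)^2}{1+(n-2)\varepsilon}.$$

**Example 2.2 (Products with $d$ attributes).** Place the products on the grid $(\mathbb Z/L\mathbb Z)^d$, with $L\ge3$. Let $\Gamma_{ii}=a_i=1$, and let $P_{ij}=(1-\varepsilon)/(2d)$ for neighbors and zero otherwise. The case $d=1$ is an elastic, circular analogue of the Hotelling model.

**Auctioneer.** A *centralized mechanism* maps cost reports to quantities and transfers. A *linear-price mechanism* maps reports to an assortment and unit prices; consumers then choose $x$, and supplier $i$ receives $p_ix_i$. Both must be Bayesian incentive compatible (IC) and interim individually rational (IR). These are the problems *Cent* and *DecLin* of SW.

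The *gain* $G$ of a mechanism is its expected consumer surplus minus that of the flat catalog. We sometimes allow *lotteries*, meaning that the menu is drawn from a finitely supported distribution that depends on the reports.

## 3 Centralized Procurement

The benchmark is a special case of Proposition 3.1 of SW.

**Proposition 3.1.** *The optimal centralized mechanism allocates $x^*=a-\Gamma z$. Its gain is $G^*=\frac12\sum_i\Gamma_{ii}s_i^2$.*

Let $R$ be the supremum of $G/G^*$ over deterministic linear-price mechanisms, and let $R^{\rm lot}$ be the supremum when lotteries are allowed. Then $0\le R\le R^{\rm lot}\le1$. We weight each return probability by the supplier's contribution to $G^*$:

$$\bar\rho=\frac{\sum_i\rho_i\,\Gamma_{ii}s_i^2}{\sum_i\Gamma_{ii}s_i^2}.$$

All proofs are in the Appendix.

## 4 Decentralized Procurement

### 4.1 Linear Pricing and Return Probabilities

**Theorem 4.1.** *In the model of Section 2:*

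1. *$R\ge\bar\rho-200\gamma^2$.*
2. *If $\gamma\le\sqrt\varepsilon/8$, then $R^{\rm lot}\le(1+27\gamma/\sqrt\varepsilon)\,\bar\rho$.*

To see why the walk appears, suppose that the virtual cost of supplier $j$ rises by one unit. The centralized allocation responds as if $p_j$ had risen by one unit. When uncertainty is small, however, $j$ sells a similar quantity under every report. His expected price must then be almost independent of his report, or he would ask for the higher one.

The auctioneer can only cut the prices of his rivals, and the best cut for rival $i$ is $h_{ij}$. The mechanism in part 1 accordingly posts

$$p_i=\bar\theta_i-\sum_{j\ne i}h_{ij}z_j+r_i(\theta_i),\tag{1}$$

where $r_i$ is a second-order correction that makes incentives exact. In a connected market without an exit, $h_{ij}=1$, and we recover the common price shift of SW. With an exit, the cuts also draw in purchases from outside the market, and the imitation is imperfect.

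**Corollary 4.1.**

1. *Replace each cost $\theta_i$ by $\bar\theta_i-\delta(\bar\theta_i-\theta_i)$. As $\delta\to0$, both $R$ and $R^{\rm lot}$ converge to $\bar\rho$.*
2. *In Example 2.1, for any regular costs with $\gamma\le\sqrt\varepsilon/8$, we have $R^{\rm lot}\le 5/(1+(n-2)\varepsilon)$.*

Part 1 holds because the replacement multiplies $z$ by $\delta$ and leaves $\bar\rho$ unchanged. By part 2, there is no $\varepsilon>0$ for which a positive share can be guaranteed in all markets.

The geometry of the product space matters as well as its size. In Example 2.2, let $\delta\to0$, then $L\to\infty$, and then $\varepsilon\to0$. The share converges to the return probability of simple random walk on $\mathbb Z^d$. By Pólya's recurrence theorem, this is one for $d\le2$ and less than one for $d\ge3$; for $d=3$ it is about $0.34$. In this order of limits, linear pricing remains lossless with one or two attributes, but not with three.

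### 4.2 A Sharp Threshold in Large Markets

We now let uncertainty exceed $\sqrt\varepsilon/8$. Suppose each cost is $\bar\theta-s$ or $\bar\theta$ with equal probability. Then $z_i=\mp s$, and $\gamma=s$ in Example 2.1.

**Theorem 4.2.** *Consider Example 2.1 with these costs. Fix $0<\varepsilon<1$ and $0<s\le1/3$, and put $\tau=(1-s)\sqrt\varepsilon/(1+\varepsilon)$. Then*

$$\lim_{n\to\infty}R=\lim_{n\to\infty}R^{\rm lot}=\frac{\bigl(\max\{0,\,1-\tau/s\}\bigr)^2}{(1-s\sqrt\varepsilon)\,\bigl(1+(s-2\tau)\sqrt\varepsilon\bigr)} .$$

For $\varepsilon=5\%$, the limit is zero even at $s=0.17$, where the centralized mechanism moves each quantity by about 17%.

For fixed $s$ and $\varepsilon\to0$, the share lost is $2(1-s)\sqrt\varepsilon/s+O(\varepsilon)$. The loss thus has infinite slope at the inelastic case.

For $s=2\sqrt\varepsilon$ and small $\varepsilon$, the limit is close to $1/4$ although $\bar\rho\to0$. The range of $\gamma$ in Theorem 4.1(2) therefore cannot be widened by more than a constant factor.

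Above the threshold, the limit is approached by a mechanism with two price regimes, selected by the report of one unlisted supplier. Low-cost suppliers receive a larger share of demand in the regime where all prices are high. This correlation pays part of their rents.

### 4.3 When Is Linear Pricing Nearly Lossless?

Call a market *balanced* if costs are identically distributed, $\Gamma_{ii}=a_i=1$, and every row of $\Gamma$ sums to $\varepsilon$. The substitution network is otherwise arbitrary. Write $s$ for the common value of $s_i$.

**Theorem 4.3.** *In every balanced market with $\gamma\le1/40$,*

$$\frac1{20n}\sum_i\min\Bigl\{1-\rho_i,\frac{\sqrt\varepsilon}\gamma\Bigr\}\;\le\;1-R^{\rm lot}\;\le\;\min\Bigl\{1-\bar\rho+200\gamma^2,\ \frac{4\sqrt\varepsilon}s\Bigr\}.$$

The left side is at least $(1-\bar\rho)\min\{1,\sqrt\varepsilon/\gamma\}/20$. Hence, along any sequence of balanced markets with $\gamma\to0$ and $\gamma/s$ bounded,

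$$R^{\rm lot}\to1\quad\text{if and only if}\quad\min\{1-\bar\rho,\ \sqrt\varepsilon/\gamma\}\to0 .$$

## 5 First-Price Auction Implementation

In a first-price auction, each supplier submits a unit price or abstains. The auctioneer selects an assortment by any rule, possibly random, and the selected bids are posted. As in SW, we consider pure-strategy Bayesian Nash equilibria.

**Theorem 5.1.** *In the model of Section 2, if $\gamma\le1/24$, then every such equilibrium of every first-price auction has $G\le0$.*

The constant does not depend on $\varepsilon$ or $n$. In a duopoly with $\varepsilon$ and $\gamma$ small, linear pricing therefore retains almost the whole gain, while first-price auctions retain none of it. The gain in (1) comes from letting a supplier's price respond to his rivals' reports. A first-price auction can respond only by excluding suppliers, and here exclusion costs more than it saves.

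## 6 Conclusions and Extensions

Under elastic affine demand and small cost uncertainty, the value of linear pricing is governed by how often diverted demand finds its way back. This can be computed from the diversion ratios. A small outside diversion alone does not justify the centralized benchmark in a large catalog.

Our analysis is confined to $\gamma\le1/2$, where nonnegativity of quantities does not constrain the centralized optimum. Our mechanisms are also required to be individually rational only at the interim stage. Larger uncertainty and ex-post participation constraints are not settled here.

# Main Appendix

## A Preliminary Lemmas and Proof of Proposition 3.1

Fix a supplier and drop his index, so that subscripts refer to his types. Write $\|\cdot\|_2$ for the $L^2$ norm under $f$. Put $t_k=\bar\theta-\theta^k$, $t_0=t_1$ and $F_0=0$. Then $0\le t\le t_1=|z_1|\le\Delta$, and

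$$(t_{k-1}-t_k)F_{k-1}=f_k(z_k+t_k).\tag{2}$$

For functions $Y$ and $w$ of the type, define $MY$ and $z^w$ by

$$(MY)_k=\sum_{l>k}(t_{l-1}-t_l)(Y_l-Y_k),\qquad f_kz^w_k=t_{k-1}H_{k-1}-t_kH_k,\qquad H_k=\sum_{l\le k}f_lw_l .$$

The function $z^w$ is linear in $w$ and has mean zero. By (2), it equals $z$ when $w\equiv1$.

Let $X$ be the supplier's interim quantity, and let $m$ be his interim revenue minus $\bar\theta X$.

**Lemma A.1.**

1. *$E[w\,MY]=E[z^wY]$.*
2. *$\|t\|_2\le2s$ and $\|z^w\|_2\le5s\|w\|_\infty$.*
3. *IC and IR imply that $X$ is nonincreasing and $m\ge MX$. Conversely, they hold if $X\ge0$ is nonincreasing and $m=MX$.*

*Proof.* The coefficient of $Y_k$ in $E[w\,MY]$ is $(t_{k-1}-t_k)H_{k-1}-t_kf_kw_k=f_kz_k^w$. This proves part 1. Together with (2), it also gives $|z^w|\le\|w\|_\infty(z+2t)$.

Next, $t_kt_{k-1}\le(t_k^2+t_{k-1}^2)/2$ gives
$$-f_kz_kt_k\ge\tfrac12f_kt_k^2+\tfrac12\bigl(t_k^2F_k-t_{k-1}^2F_{k-1}\bigr).$$
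Summing over $k$ yields $\frac12\|t\|_2^2\le-E[zt]\le s\|t\|_2$, which is Hardy's inequality. Part 2 follows.

Part 3 is the discrete form of Myerson's (1981) payment characterization; see Appendix A of SW. Indeed, utility is $U_k=t_kX_k+m_k$, so $m\ge MX$ reads $U_k\ge\sum_{l>k}(\theta^l-\theta^{l-1})X_l$. ∎

For any mechanism, put $\xi=x-a$ and $\pi=-D\xi$. Since $Da=c-\bar\theta$, we have

$$G=-\tfrac12E[\xi'D\xi]-\sum_iE\,m_i.\tag{3}$$

Lemma A.1 gives $E\,m_i\ge E[MX_i]=E[z_i\xi_i]$. Also, $\frac12E[z'\Gamma z]=G^*$ by independence. Completing the square gives

$$G\le G^*-\tfrac12E\bigl[(\pi-z)'\Gamma(\pi-z)\bigr],\quad\text{with equality if }m_i=MX_i\text{ for all }i.\tag{4}$$

*Proof of Proposition 3.1.* The allocation $x^*$ has $\pi=z$. It is nonnegative because $|(\Gamma z)_i|\le2\gamma a_i$. Its interim quantities $a_i-\Gamma_{ii}z_i$ are nonincreasing. Choose transfers with $m_i=MX_i$ and apply (4). ∎

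Under linear pricing, the consumers' first-order conditions give $p_i=\bar\theta_i+\pi_i$ whenever $x_i>0$. Therefore $m_i=E[\pi_ix_i\mid\theta_i]$, whether or not suppliers are ever excluded. Conversely, any $x\ge0$ is induced by listing its support at the prices $\bar\theta+\pi$.

**Lemma A.2.** *Let $g_i(\theta_i)\ge-1$ and $\tilde z_i=z_i^{1+g_i}$. Every linear-price mechanism, with or without lotteries, satisfies $G\le E\,\mathcal L$, where*
$$\mathcal L=-\tfrac12\xi'D\xi-\tilde z'\xi+\sum_ig_i\pi_ix_i .$$

*Proof.* Add $\sum_iE[(1+g_i)(m_i-MX_i)]\ge0$ to (3). Then use Lemma A.1(1) and $E\tilde z_i=0$. ∎

The next lemma is a form of the Kantorovich inequality.

**Lemma A.3.** *Suppose the eigenvalues of $I-P$ lie in $[\varepsilon,\lambda]$. For any vectors with $\xi=-\Gamma\pi$,*
$$2\sqrt{\varepsilon\lambda}\sum_i|\pi_i\xi_i|\;\le\;\sum_i\frac{\xi_i^2}{\Gamma_{ii}}+\varepsilon\lambda\sum_i\Gamma_{ii}\pi_i^2\;\le\;(\varepsilon+\lambda)\,\xi'D\xi .$$
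*One may always take $\lambda=2-\varepsilon$. Hence $\sum_i|\pi_i\xi_i|\le\xi'D\xi/\sqrt\varepsilon$ and $\sum_i\xi_i^2/\Gamma_{ii}\le2\xi'D\xi$.*

*Proof.* The first inequality is the AM–GM inequality. For the second, let $\Lambda={\rm diag}(\Gamma_{ii})$. The symmetric matrix $S=\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$ is similar to $I-P$, so $(S-\varepsilon I)(\lambda I-S)\succeq0$. Evaluate this form at $\Lambda^{1/2}\pi$. Finally, the spectral radius of $P$ is at most $1-\varepsilon$. ∎

## B Proof of Theorem 4.1

### B.1 The Mechanism

We may assume $\gamma\le1/12$, since otherwise the bound in part 1 is negative. List every supplier at the prices (1), with $|r_i|\le\Delta/2$. Putting $b_j=z_j/D_{jj}$, these prices correspond to

$$\pi=z+r-Db,\qquad \xi_i=-\Gamma_{ii}\Bigl[\rho_iz_i+r_i-\sum_jP_{ij}(z_j+r_j)\Bigr].$$

Thus $|\xi_i|\le3\gamma a_i\le a_i/4$, and all demands are positive. By independence,

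$$X_i=a_i-\Gamma_{ii}\Bigl[\rho_iz_i+r_i-\sum_jP_{ij}Er_j\Bigr],\qquad m_i=r_iX_i-C_i,$$

where $C_i=\Gamma_{ii}\sum_jP_{ij}h_{ij}E[z_j(z_j+r_j)]$.

**Step 1: Payments.** We seek $r$ with $r_i=(MX_i+C_i)/X_i$ for all $i$. Any two values of $X_i$ differ by at most $3\gamma a_i$, so $|MX_i|\le3\gamma a_it_i$. Also $|C_i|\le\frac32\gamma a_i\sum_jP_{ij}s_j$. Hence

$$\Bigl|\frac{MX_i+C_i}{X_i}\Bigr|\le4\gamma t_i+2\gamma\sum_jP_{ij}s_j\le6\gamma\Delta\le\frac\Delta2 .\tag{5}$$

Brouwer's theorem gives a solution $r$, and for it $m_i=MX_i$.

**Step 2: Monotonicity.** Fix $i$, let $k$ index his types, and put $\delta_k=X_k-X_{k+1}$. Since $(MX)_k-(MX)_{k+1}=-t_k\delta_k$, Step 1 gives

$$r_{k+1}-r_k=(r_k+t_k)\,\delta_k/X_{k+1}.\tag{6}$$

Substituting this into the formula for $X_i$, we obtain
$$\delta_k\bigl[1-\Gamma_{ii}(r_k+t_k)/X_{k+1}\bigr]=\Gamma_{ii}\rho_i(z_{k+1}-z_k)\ge0.$$
The bracket is at least $1-2\gamma>0$, so $\delta_k\ge0$. The mechanism therefore satisfies IC and IR.

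**Step 3: The gain.** By Step 2, each $\rho_jz_j+r_j$ is nondecreasing, and hence so is $z_j+r_j$. Nondecreasing functions of $\theta_j$ have nonnegative covariance, so $C_i\ge0$. Then $(r_k+t_k)X_k=U_k+C_i\ge0$, and (6) shows that $r_i$ is nondecreasing. It follows that $E[r'b]\ge0$.

Use the norm $\|y\|^2=\sum_i\Gamma_{ii}Ey_i^2$, in which the vector $s=(s_i)$ has $\|s\|^2=2G^*$. Jensen's inequality and the symmetry of $\Gamma$ give $\|Ps\|\le\|s\|$. By (5) and Lemma A.1(2), $\|r\|\le10\gamma\|s\|$. Thus $E[r'\Gamma r]\le2\|r\|^2\le400\gamma^2G^*$.

Finally, $E[b'Db]=\sum_is_i^2/D_{ii}=2(1-\bar\rho)G^*$. By (4),
$$G^*-G=\tfrac12E\bigl[b'Db-2r'b+r'\Gamma r\bigr]\le(1-\bar\rho+200\gamma^2)\,G^*.\qquad∎$$

### B.2 The Upper Bound

Fix $i$. Put $\mu=a_iD_{ii}\ge\Delta/\gamma$ and $\phi_k=(1-t_k/\mu)^{-1}$, so that $1\le\phi_k\le(1-\gamma)^{-1}$. Define $g$ by
$$H_k=\sum_{l\le k}f_l(1+g_l)=\phi_kF_k.$$
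Then $t_kH_k=\mu(H_k-F_k)$, and so $\tilde z=-\mu g$.

Since $t_{k-1}\phi_{k-1}-t_k\phi_k=\phi_k\phi_{k-1}(t_{k-1}-t_k)$, equation (2) also gives
$$\tilde z_k=\phi_k\phi_{k-1}z_k+\phi_k(\phi_{k-1}-1)\,t_k .$$
Using Lemma A.1(2) and $\gamma\le1/8$, we obtain

$$\|\tilde z_i\|_2\le\frac{1+2\gamma}{(1-\gamma)^2}\,s_i,\qquad|g_i|\le\frac{\gamma(1+\gamma)}{(1-\gamma)^2}\le\frac32\gamma .\tag{7}$$

In particular, Lemma A.2 applies. Let $y=\gamma/\sqrt\varepsilon$, and now let $b_i=a_ig_i=-\tilde z_i/D_{ii}$. Write $x_i=a_i+\xi_i$ in $\mathcal L$, and bound $\sum_ig_i\pi_i\xi_i$ by Lemma A.3. This gives

$$\mathcal L\le-\frac{1-3y}2\,\xi'D\xi-(\tilde z+Db)'\xi\le\frac{(\tilde z+Db)'\Gamma(\tilde z+Db)}{2(1-3y)} .$$

The $\tilde z_i$ are independent with mean zero, so the numerator has expectation
$$\sum_i\Bigl(\Gamma_{ii}-\frac2{D_{ii}}+\frac1{D_{ii}}\Bigr)E\tilde z_i^2=\sum_i\rho_i\Gamma_{ii}E\tilde z_i^2 .$$

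By (7) and $\gamma\le y$,
$$G/G^*\le\psi(y)\,\bar\rho,\qquad \psi(y)=\frac{(1+2y)^2}{(1-y)^4(1-3y)}.$$
The power series of $\psi$ has nonnegative coefficients, so $\psi$ is convex on $[0,1/8]$. Since $\psi(0)=1$ and $\psi(1/8)=10240/2401<1+27/8$, we have $\psi(y)\le1+27y$ on that interval. ∎

## C Proof of Theorem 4.2

Put $e=\sqrt\varepsilon$ and $\kappa=e+1/e\ge2$, so that $\tau=(1-s)/\kappa$. For $\beta\in[0,1]$, let $B_\beta=1+e(s-2\beta\tau)>0$.

The matrix $\Gamma$ has eigenvalue $\varepsilon$ on constant vectors and $\lambda_n=1+(1-\varepsilon)/(n-1)$ on their orthogonal complement. With $\bar\xi$ the average of the $\xi_i$, we therefore have

$$\pi_i=-(\xi_i-\bar\xi)/\lambda_n-\bar\xi/\varepsilon .\tag{8}$$

In the limit, $\lambda_n=1$ and half of the suppliers have each cost. Suppose $\xi_i=ey\pm d$, where the upper sign always refers to low cost. Then, in the limit,

$$\xi'D\xi/n=y^2+d^2,\qquad\pi_ix_i=-(y/e+y^2+d^2)\mp(d+\kappa yd).\tag{9}$$

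Note also that $G^*=ns^2/2$.

**Step 1: Upper bound.** Fix $\beta\in[0,1)$ and put $A=(1-es)/B_\beta$. Apply Lemma A.2 with
$$g_\pm=\frac{A-1}2\pm\frac{\beta A}\kappa\ \ge-\frac12,\qquad\text{so that}\qquad \tilde z_i=\mp s(1+g_+).$$

By Lemma A.3, at every cost profile the quadratic part of $\mathcal L$ is at most
$$-\frac A2\Bigl(1-\frac{\beta(\varepsilon+\lambda_n)}{\kappa\sqrt{\varepsilon\lambda_n}}\Bigr)\xi'D\xi .$$
The factor in parentheses tends to $1-\beta>0$, and the eigenvalues of $D$ lie in $[1/2,1/\varepsilon]$. For large $n$, it follows that $\mathcal L$ is strictly concave and that $\max_{\xi\in\mathbb R^n}\mathcal L/n$ is bounded uniformly in $n$ and in the profile.

By symmetry, the maximizer is constant on each cost class. On such vectors, $\mathcal L/n$ is a quadratic in $(y,d)$. Its coefficients are continuous in $\lambda_n$ and in the fraction of low costs. By (9), when these equal $1$ and $1/2$, the quadratic is

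$$-\frac A2\,(y^2+d^2+2\beta yd)+\frac{s-\beta\tau}{B_\beta}\,(y+d).$$

This function is strictly concave, with maximum
$$\frac{(s-\beta\tau)^2}{(1+\beta)(1-es)B_\beta}.$$
By the law of large numbers and bounded convergence, this value bounds $\limsup_n R^{\rm lot}s^2/2$. Letting $\beta\uparrow\min\{1,s/\tau\}$ gives the upper bound.

**Step 2: Two price regimes.** If $s\le\tau$, the flat catalog matches the bound. Assume $s>\tau$. Put $W=(s-\tau)/(1-es)$, so that $B_1=(1-es)(1+2eW)$. For small $\eta\ge0$, define

$$\bar d=\frac{W(1+eW)+2e\eta(1+1/\kappa)}{B_1},\qquad\nu^2=\bar d\,(W+\tau-\bar d)+\frac\eta\kappa .$$

For a fair sign $\omega$, let $d=\bar d+\omega\nu$ and $y=W-d$.

We first check at $\eta=0$ that $\nu$ is real and that the quantities $1+ey\pm d$ are positive. Both properties then persist for small $\eta$. Since $s\le1/3$, we have $\tau\ge es$. Therefore $0<W\le s$ and
$$0<\bar d\le\frac W{1-es}\le\frac{s(1-e)}{(1-es)^2}\le s .$$
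It follows that $\bar d-W\le es\bar d\le\min\{\tau/3,1/9\}$, so $\nu^2>0$. Moreover, $\nu\le(W+\tau)/2=(s+esW)/2\le2/9$. The quantities are thus at least $1-\frac19-\frac13-\frac49>0$.

The definitions give $E[yd]=-\tau\bar d-\eta/\kappa$ and $y^2+d^2=W^2-2yd$. Hence

$$E[d+\kappa yd]=s\bar d-\eta,\qquad E[y/e+y^2+d^2]=s\bar d-2\eta .\tag{10}$$

**Step 3: A deterministic mechanism.** Fix a small $\eta>0$. Never list supplier $n$, and let his report determine $\omega$. He earns zero under either report, so his constraints hold. Assign every other supplier the quantity $1+ey\pm d$ according to his report, and post the prices that induce these quantities.

For these suppliers, $X_+-X_-=2\bar d$. By (8)–(10) and the law of large numbers,
$$m_-\to\eta,\qquad m_+\to-2s\bar d+3\eta .$$
Their constraints are $m_-\ge0$, $m_-\ge m_+$ and $m_++2s\bar d\ge m_-$, which together imply IR for the low type. All three are strict in the limit, so they hold for large $n$.

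By (3), $G/n\to s\bar d-2\eta-\frac12E[y^2+d^2]$. As $\eta\to0$, this tends to
$$(s-\tau)\bar d-\frac{W^2}2=\frac{W^2}{2(1+2eW)}=\frac{(s-\tau)^2}{2(1-es)B_1},$$
which matches Step 1. ∎

## D Proof of Theorem 4.3

### D.1 The Lower Bound on the Loss

Put
$$\alpha_i=\tfrac18\min\{1-\rho_i,\ \sqrt\varepsilon/\gamma\},\qquad g_i=-\frac{\alpha_iz_i}{1-z_i},\qquad V=s^2\sum_i\alpha_i .$$
Then $\alpha_i\le\alpha_iD_{ii}\le1/8$ and $|g_i|\le2\alpha_i\gamma\le\sqrt\varepsilon/4$. Let $\hat z_i=z_i^{g_i}$. By Lemma A.1, $\tilde z=z+\hat z$ and $\|\hat z_i\|_2\le10\alpha_i\gamma s$.

We expand $\mathcal L$ around the centralized allocation $x_i^*=1-z_i+(Pz)_i$. Write $x=x^*+\chi$ and $\pi=z+\zeta$, so that $\chi=-\Gamma\zeta$. With $b_i=g_ix_i^*$ and $\ell_i=\hat z_i-g_iz_i$,

$$\mathcal L=\Bigl[\tfrac12z'\Gamma z+\hat z'\Gamma z+b'z\Bigr]-(Db+\ell)'\chi-\tfrac12\chi'D\chi+\sum_ig_i\zeta_i\chi_i .$$

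The bracket has expectation at most $G^*+10\gamma V-V$. By Lemma A.3, the last sum is at most $\frac14\chi'D\chi$. The terms outside the bracket are therefore at most
$$(Db+\ell)'\Gamma(Db+\ell)\le2b'Db+4\ell'\ell .$$
Since $\|\ell_i\|_2\le12\alpha_i\gamma s$, we have $4E[\ell'\ell]\le72\gamma^2V$.

It remains to bound $E[b'Db]$. We have $b_i=-\alpha_iz_i+Y_i$, where $Y_i=g_i(Pz)_i$. Let $\bar g_i=Eg_i$ and $g_i^\circ=g_i-\bar g_i$, and let $\mathbf e_i$ be the unit vectors. Since $P$ is symmetric,
$$Y=\sum_jz_j\sum_iP_{ij}\bar g_i\mathbf e_i+\sum_{i<j}P_{ij}\bigl(g^\circ_iz_j\mathbf e_i+g^\circ_jz_i\mathbf e_j\bigr).$$
By independence, the terms indexed by $j$ and by pairs $i<j$ are mutually orthogonal for the inner product $E[u'Dv]$. The rows and columns of $P$ sum to at most one, so convexity gives
$$E[Y'DY]\le s^2\sum_iD_{ii}\bigl(\bar g_i^2+2\,{\rm Var}\,g_i\bigr)\le8\gamma^2s^2\sum_i\alpha_i^2D_{ii}\le\gamma^2V .$$
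Hence
$$2E[b'Db]\le4s^2\sum_i\alpha_i^2D_{ii}+4\gamma^2V\le(\tfrac12+4\gamma^2)V.$$

By Lemma A.2, $G^*-G\ge(\frac12-10\gamma-76\gamma^2)V\ge V/5$. Dividing by $G^*=ns^2/2$ gives the claim.

### D.2 The Upper Bound on the Loss

The first term in the minimum is Theorem 4.1(1). For the second, we may assume $\sqrt\varepsilon\le s$. Let $\sigma=(s/\sqrt\varepsilon)^{1/2}\ge1$, draw a fair sign $\omega$, and list every supplier with
$$\pi_i=z_i+u+\omega\bigl(\sigma+\eta(\theta_i)\bigr).$$
The constant $u$ and the mean-zero function $\eta$ will be chosen from the compact convex set
$$0\le u\le4s\sqrt\varepsilon,\qquad\|\eta\|_\infty\le\frac{3\gamma}{2\sigma},\qquad\|\eta\|_2\le\frac{3s}{2\sigma}.$$
On this set, $|\xi_i|\le5\gamma+\varepsilon(u+\sigma)<1$, so all demands are positive. The interim quantity $X=1-z-\varepsilon u$ is nonincreasing, and
$$m=(z+u)(1-z-\varepsilon u)-(\sigma+\eta)(\varepsilon\sigma+\eta).$$

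Let $y=z(1-z)+Mz$. Then $|y|\le(1+\gamma)|z|+2\gamma t$. By Lemma A.1, $Ey=0$, $\|y\|_\infty\le9\gamma/8$ and $\|y\|_2\le9s/8$. The equation $m=MX$ holds if

$$u=\varepsilon u^2+\varepsilon\sigma^2+E\eta^2,\qquad\eta=\frac{y-(1+\varepsilon)uz-(\eta^2-E\eta^2)}{(1+\varepsilon)\sigma}.$$

The right sides map the set into itself. The first is at most $16\varepsilon^2s^2+\frac{13}4s\sqrt\varepsilon\le4s\sqrt\varepsilon$. The second has mean zero. Its two norms are at most $\frac98+4\gamma^2+\frac94\gamma<\frac32$ times $\gamma/\sigma$ and $s/\sigma$, respectively.

Brouwer's theorem gives a solution, and the resulting mechanism satisfies IC and IR. By (4),
$$G^*-G=\frac n2\bigl(\varepsilon u^2+\varepsilon\sigma^2+E\eta^2\bigr)=\frac{nu}2\le\frac{4\sqrt\varepsilon}s\,G^*.\qquad∎$$

## E Proof of Theorem 5.1

**Step 1: A pointwise inequality.** Given $x\ge0$, let $B=\{i:x_i<a_i/2\}$, and let $A$ be its complement. Eliminating $\pi_B$ from $\xi=-\Gamma\pi$ gives
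$$\xi_A=-\Gamma_{AA}\pi_A-K(\xi_B+\Gamma_{BA}\pi_A),\qquad K=-\Gamma_{AB}\Gamma_{BB}^{-1}.$$
The matrix $\Gamma_{BB}^{-1}$ is nonnegative, by its Neumann series. Also $-\mathbf 1'\Gamma_{AB}\le\mathbf 1'\Gamma_{BB}$. Hence $K\ge0$ has column sums at most one, and
$$\sum_i|\xi_i|\le2\sum_{i\in B}|\xi_i|+2\sum_{i\in A}\Gamma_{ii}|\pi_i| .$$
This also holds when $A$ or $B$ is empty.

On $B$ we have $|\xi_i|\le2\xi_i^2/a_i$, and on $A$ we have $|\pi_i|\le2|\pi_ix_i|/a_i$. Using $\Delta/a_i\le\gamma/\Gamma_{ii}$ and Lemma A.3,

$$|z'\xi|\le\Delta\sum_i|\xi_i|\le8\gamma\,\xi'D\xi+4\gamma\sum_i|\pi_ix_i| .\tag{11}$$

**Step 2: Incentives.** An equilibrium induces a linear-price mechanism that satisfies IC and IR. Suppose $G>0$, and let
$$Z=-\sum_iE[MX_i]=-E[z'\xi].$$
By (3) and Lemma A.1,
$$0\le\tfrac12E[\xi'D\xi]<-\sum_iE\,m_i\le Z .$$

Now $\pi_ix_i$ equals $x_i$ times the difference between $i$'s bid and $\bar\theta_i$. Given $\theta_i$, it therefore cannot take both signs, so $E|\pi_ix_i|=E|m_i|$. Since $m_i\ge MX_i$ and $MX_i\le0$, we have $|m_i|\le m_i-2MX_i$. Thus $\sum_iE|\pi_ix_i|\le2Z$.

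Taking expectations in (11) yields $Z<16\gamma Z+8\gamma Z\le Z$, a contradiction. ∎
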